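# Towards Forecast-Free Green Edge AI: The Memory Cost of Two-Timescale Control in I.I.D. Spot and Futures Carbon Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge AI operator can buy carbon emission rights in a futures market once per frame of $T$ slots, and in a spot market in every slot. Two-timescale Lyapunov optimization aims to minimize accuracy loss under a long-term purchasing budget while remembering only a virtual queue. We determine how much must in fact be remembered. We assume a fixed number $d$ of markets, bounded i.i.d. prices and slot states with unknown laws, and an offloading choice strictly within budget in every slot.

Put $\Gamma=\min\{T,\varepsilon^{-1/2}\}$. For $T\ge2$, given a solver for the single-slot problem, we construct a controller that is within $\varepsilon$ of the best causal policy and keeps the budget on every sample path. It carries $O((\varepsilon\Gamma)^{-d}\log\Gamma+\log T)$ bits between slots. For one fixed budget, we prove that $\Omega((\varepsilon\Gamma)^{-d}\log\Gamma)$ bits are necessary in the worst case over systems. In contrast, $O(\log(1/\varepsilon))$ bits suffice when $T=1$. If the last $k$ slots can be consulted for free, the requirement becomes $(\varepsilon(\Gamma+\sqrt k))^{-d}$ up to logarithmic terms. Without such a window, $\Omega(\varepsilon^{-1/2})$ bits are needed even for one task per slot and three servers.

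## I. Introduction

Machine learning inference can run on a small model at an edge server or on a large model in the cloud. The cloud is more accurate and usually emits more carbon. An operator that must cover its emissions with carbon emission rights (CER) therefore trades accuracy against money.

Ma, Zhou, Zhang and Chen [1] formulated this trade-off with two markets. Futures are cheap, but they are bought for a whole frame and delivered evenly over its slots. Spot rights cost more and are bought when needed. Their two-timescale online algorithm (TTOA) makes both purchases from the current observations and one virtual queue.

The appeal of this design comes from the single-timescale theory [2]. There, one queue per constraint replaces all statistical knowledge and gives an $O(1/V)$ gap with $O(V)$ backlog, where $V$ is a control parameter. The basic question is whether a few queues can still replace the statistics once purchases are made in advance.

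The difficulty is that the right purchase depends on the futures price and on the first slot of the frame. The controller must be ready for every value these may take. We measure exactly what this costs. Under the assumptions in the abstract, our contributions are as follows.

1. **A near-optimal controller with little memory.** We add a compressed table of expected slot costs to the drift-plus-penalty rule. The controller never overspends at the end of a frame. It needs no convexity, so tasks may be indivisible.

2. **Matching lower bounds.** For one fixed budget, no controller uses less memory in the worst case, up to a constant factor and an additive $O(\log T)$. For a single market, as in [1], the number of bits is
$$\Theta\Big(\Big(\frac1{\sqrt\varepsilon}+\frac1{\varepsilon T}\Big)\log\min\{T,1/\varepsilon\}\Big).$$
Going from $T=1$ to $T=2$ thus raises the requirement from $O(\log(1/\varepsilon))$ to $\Theta(1/\varepsilon)$.

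3. **The exchange rate between memory and raw data.** Up to logarithmic terms, a window of $k$ slots saves nothing until $k$ exceeds $\Gamma^2$. Beyond that point it divides the memory by $(\sqrt k/\Gamma)^d$.

4. **A limit on two-timescale Lyapunov optimization.** Every rule with a fixed window and a fixed number of queues, each taking $\mathrm{poly}(V)$ values, has worst-case gap $\Omega(1/\log^2V)$ if it keeps that fixed budget. On an explicit instance, TTOA has gap at least $1/24$ for every $V$.

Section II reviews earlier work and Section III gives the model. Section IV presents the algorithm, and Section V states the upper and lower bounds. Section VI evaluates TTOA on an example, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

Two-timescale drift methods were developed for data center power management by Yao et al. [3] and for electricity procurement by Deng et al. [4]. Ma et al. [1] brought them to carbon markets. These works design particular controllers and do not ask how much state a controller needs.

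Other work learns first-stage decisions under long-term constraints. Neely [5] estimates one functional for each of finitely many first-stage actions. On a grid of purchase quantities, this gives about $\varepsilon^{-d}$ estimates. Our controller follows the same principle and compresses the estimates to the optimal size. Jiang [6] obtains square-root regret for convex two-stage problems by tracking a single first-stage vector. His first-stage cost is a fixed function. Theorem 4(c) shows that the picture changes when that cost is a random price observed before the decision.

Xu and Zhong [7] show that queueing controllers need memory when their observations are noisy. Our observations are exact. The closest space bound is due to Andoni et al. [8], who show that evaluating an average of one-dimensional hinge functions within $\varepsilon$ takes space of order $\varepsilon^{-1/2}$. The exponent $d/2$ also appears in the metric entropy of convex functions [9]. These results concern approximating a function, and they anticipate our exponent for long frames. They do not treat budgeted control, nonconvex slot costs, the frame length or the window.

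Several tools are borrowed. Our lower bounds hide independent symbols in separate cells, as in the indexing reductions of [8]. Our count of table entries adapts Minty's parametrization of monotone sets [10]. Our use of the window is a control variate, and is in the spirit of coding with side information [11].

## III. System Model and Problem Formulation

### A. System Model

There are $d$ kinds of CER, for example one per region. The model of [1] has $d=1$. We write $\|\cdot\|$ for the maximum norm.

A slot state $\omega=(s,X)$ consists of spot prices $s\in[0,1]^d$ and a finite *menu* $X$. Each option $(a,e)\in X$ gives the normalized accuracy loss $a\in[0,1]$ and emission $e\in[0,1]^d$ of one feasible task assignment.

Every finitely supported law of menus can be realized with one task per slot. Give each pair $(a,e)$ its own server, and set that server's capacity to zero when the pair is off the menu.

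At the start of frame $i$, the operator sees futures prices $p_i\in[0,1]^d$ and the first slot state. It then buys $q_i\in[0,1]^d$ rights for each of the $T$ slots. In each slot it chooses an option, loses $a$ and pays
$$p_i\cdot q_i+s\cdot(e-q_i)^+ .$$
Unused rights expire. Let $A_i$ and $C_i$ be the average loss and payment per slot in frame $i$.

Fix a budget $R$ and a slack $\eta$ with $0<\eta\le R\le d$. We assume the following throughout.

- **(A1)** The futures prices are i.i.d., the slot states are i.i.d., and the two sequences are independent.
- **(A2)** Every slot has an option with $s\cdot e\le R-\eta$.

The two laws form the *environment*, which is unknown to the controller. Hidden constants depend only on $d$ and $\eta$ unless stated otherwise.

### B. Online Control Decisions and Their Memory

The operator's problem is
$$\textbf{P1:}\quad\min\ \limsup_{K\to\infty}\frac1K\sum_{i\le K}\mathbb EA_i\quad\text{s.t.}\quad\limsup_{K\to\infty}\frac1K\sum_{i\le K}\mathbb EC_i\le R .$$
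Let $A^*$ be its value over all causal policies that know the environment. The *gap* of a controller is its long-run loss minus $A^*$. A controller is *$\varepsilon$-optimal* if, in every environment, it meets the budget and has gap at most $\varepsilon$.

A *controller with window $k$* sees four things in each slot:

- the current frame's futures price;
- the last $k$ slot states, including the current one;
- fresh random numbers;
- its internal state $Z$.

From these it computes its decisions and its next state. It *uses $B\ge1$ bits* if $Z\in\{0,1\}^B$. Workspace within a slot is not counted. The information pattern of [1] is $k=1$.

Virtual queues are often treated as real numbers, so we also use a measure that ignores precision. Fix the earlier $k-1$ window slots and the random numbers. Each value of $Z$ then defines a function from $(p,\omega)$ to the first coordinate of $q$. The controller has *dimension at most $m\ge1$* if this family always has pseudo-dimension at most $m$. This means that there are no $m+1$ input–threshold pairs on which it realizes all patterns of exceeding the thresholds.

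For example:

- A $B$-bit controller has dimension at most $B$.
- TTOA with exact slot solutions and consistent tie-breaking has dimension at most $1$, because its purchase is monotone in the queue.
- Suppose a rule picks one of $J\ge2$ quantities by minimizing scores affine in $n_Q$ real queues. It has dimension $O(n_Q\log J)$, by the usual count of sign patterns of affine functions.

## IV. Table-Aided Dynamic Optimization Algorithm

### A. Problem Transformation

For a multiplier $\lambda\ge0$, define
$$g_\omega(q)=\min_{(a,e)\in X}\{a+\lambda s\cdot(e-q)^+\},\qquad G(q)=\Big(1-\frac1T\Big)\mathbb E\,g_\omega(q).\tag{1}$$
The minimization in (1) is the single-slot offloading problem. It is NP-hard in general, and we assume a solver for it.

For a frame with price $p$ and first slot $\omega$, put
$$F(q)=\lambda p\cdot q+\frac{g_\omega(q)}T+G(q),\qquad \Delta(q)=F(q)-\min F .\tag{2}$$
Let $D(\lambda)=\mathbb E\min F-\lambda R$.

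**Theorem 1.** *For every causal policy, every frame $i$ and every $\lambda\ge0$,*
$$\mathbb E[A_i+\lambda(C_i-R)]\ge D(\lambda)+\mathbb E\Delta(q_i).$$
*Equality holds if the slot decisions attain the minimum in (1). Moreover, $D(\lambda)\le A^*$.*

The proof of this standard duality bound is in Appendix A. A virtual queue can supply $\lambda$. The remaining task is to store enough about $G$ to make $\Delta$ small.

### B. The Online Algorithm

Let $T\ge2$ and $\varepsilon\le\min\{\eta/2,1/4\}$. Set
$$L=\lceil d/\eta\rceil,\quad S=\big\lceil2\varepsilon^{-2}\ln\big(2(4/\varepsilon)^d/\varepsilon\big)\big\rceil,\quad H=\lceil(4/\varepsilon)^dS/T\rceil,\quad V=H/\varepsilon .$$
A *cycle* is a block of $H$ frames.

**Algorithm 1 (table-aided controller).** Start with $Q_1=\lceil V/\eta\rceil+2d$.

1. At the start of each cycle, fix $\lambda=\min\{Q_i/V,1/\eta\}$. During the cycle, build a table for this $\lambda$ from the observed slots.
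2. Call frame $i$ *frugal* if it lies in the first cycle or if $Q_i\ge V/\eta$. In a frugal frame, take $q_i=0$ and use the options from (A2).
3. In any other frame, use the table and multiplier of the previous cycle. The table supplies $q_i$, and each slot decision solves (1).
4. Update $Q_{i+1}=\max\{Q_i+Y_i,0\}$. Here $Y_i$ is $C_i-R$, computed with slot payments rounded up and $R$ rounded down to multiples of $\varepsilon$.

### C. Building the Table

Let $\Gamma=\min\{T,\varepsilon^{-1/2}\}$, $r=\lceil\Gamma\rceil$, $n=\lceil1/(\varepsilon\Gamma)\rceil$ and $\delta=1/(nr)$. Then
$$2\le r\le\min\{n,T\},\qquad \varepsilon/4\le\delta\le\varepsilon .$$
Purchases lie on the grid $\delta\{0,\dots,nr-1\}^d$.

To *estimate* a grid point $q$, average $g_\omega(q)$ over $S$ slots and multiply by $1-1/T$. The samples and the result $v(q)$ are rounded to multiples of $\varepsilon$. A table supplies the purchase that minimizes $F$ in (2) over the points it represents, with $G$ replaced by the table's values.

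Our main table keeps only points that some price and first slot could make optimal. Divide the grid into cells of side $1/n$, indexed by $c\in\{0,\dots,n-1\}^d$. For $j\in\{0,\dots,r-1\}^d$, put $t_j=j/(\eta r)$ and
$$b(c,j)=\min_{q\in\text{cell }c}\{v(q)+t_j\cdot q\}.$$
Let $q(c,j)$ attain this minimum. Say that $(c',j)$ *beats* $(c,j)$ if
$$b(c',j)+4L\delta\|c-c'\|<b(c,j).\tag{3}$$

**Algorithm 2 (pruned table).** Visit the cells in an order in which consecutive cells are adjacent. At cell $c$:

1. Estimate its $r^d$ points from the next $S$ slots.
2. For every $j$, insert the pair $(c,j)$ with its point $q(c,j)$ and that point's estimate.
3. Delete every pair that is beaten by a stored pair.

We also use two simpler tables.

**Anchor table (window $k$).** Replace $k$ by $\min\{k,S\}$ and put $\rho=\sqrt{k/S}$. The anchors are a maximal set of grid points with pairwise distances above $\rho$. Estimate and store only the anchors. When purchasing, value a grid point $q$ with nearest anchor $q'$ at
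$$v(q')+\frac{1-1/T}{k}\sum_{\omega\in\text{window}}\big(g_\omega(q)-g_\omega(q')\big).$$

**Segment table ($d=1$).** Estimate the grid points from left to right. For a segment starting at $x$, consider the lines through $(x,v(x))$ that stay within $7L\varepsilon$ of all its estimates. Maintain the interval of their slopes. If a new point would empty this interval, record the line given by one endpoint, and start a new segment at that point.

## V. Performance Analysis

### A. Accuracy and Size of the Tables

**Theorem 2.** *Fix $\lambda\in[0,1/\eta]$ at the start of a cycle. Each table is completed within that cycle. In any given frame of the next cycle, its purchase satisfies $\Delta(q)\le22L\varepsilon$ with probability at least $1-2\varepsilon$. The number of bits used, including during construction, is:*

*(a) $O((\varepsilon\Gamma)^{-d}\log\Gamma)$ for the pruned table;*

*(b) $O\big((\varepsilon\sqrt k)^{-d}\log^{1+d/2}(1/\varepsilon)+\log(1/\varepsilon)\big)$ for the anchor table;*

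*(c) $O(\sqrt{M/\varepsilon}\,\log(1/\varepsilon))$ for the segment table, if $d=1$ and every menu has at most $M$ options.*

The proof is in Appendix B.

### B. Performance of the Controller

**Theorem 3.** *Under (A1) and (A2), Algorithm 1 with any of these tables satisfies, for every $K$,*
$$\sum_{i\le K}C_i\le KR\ \text{ on every sample path},\qquad \frac1K\sum_{i\le K}\mathbb EA_i\le A^*+O\Big(\varepsilon+\frac VK\Big).$$
*Its state consists of two tables and $O(\log(T/\varepsilon))$ further bits.*

The proof is in Appendix C. For fixed $d$, the convergence time in frames and the number of solver calls per slot are polynomial in $1/\varepsilon$.

When $T=1$ we have $G=0$, so no table is needed. The same proof then gives $O(\log(1/\varepsilon))$ bits.

### C. Lower Bounds for All Controllers

**Theorem 4.** *Let $R=\eta=1/3$ and $T\ge2$. Consider controllers that meet the budget in every environment of the class in question.*

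*(a) If $k=1$ and $\varepsilon\le\varepsilon_0(d)$, every $\varepsilon$-optimal controller uses $\Omega((\varepsilon\Gamma)^{-d}\log\Gamma)$ bits.*

*(b) Every controller with window $k$ and dimension at most $m$ has, in some environment, gap*
$$\Omega\Big(m^{-1/d}\min\Big\{m^{-1/d}+\frac1T,\ \frac1{\sqrt k}\Big\}\Big).$$

*(c) Let $d=1$, with one task per slot and three always available servers. Let only the cloud's emission and the futures price be random. Every controller with window $k$ and dimension at most $m$ has gap $\Omega(m^{-3/2}(m+k)^{-1/2})$ in some such environment.*

The proof is in Appendix D. Futures are strictly cheaper than spot rights in all the hard environments. The bounds remain valid if the rule depends on the slot index, or if the state is set by someone who knows the environment.

Parts (a) and (b) use a number of servers that grows with $1/\varepsilon$ or $m$. Part (c) does not. Taking $m=O(\log V)$ and fixed $k$ in (c) gives the $\Omega(1/\log^2V)$ bound of Section I.

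**Corollary 1 (memory law).** *Let $R=\eta=1/3$, $T\ge2$ and $\varepsilon\le\varepsilon_0(d)$. Let $B^*$ be the least number of bits of an $\varepsilon$-optimal controller with window $k$.*

*(i) For $k=1$, $B^*=\Theta((\varepsilon\Gamma)^{-d}\log\Gamma)$, up to an additive $O(\log T)$.*

*(ii) For every $k$, with $N_k=(\varepsilon(\Gamma+\sqrt k))^{-d}$,*
$$\Omega(N_k)\le B^*\le O\big(N_k\log^{1+d/2}(1/\varepsilon)+\log(T/\varepsilon)\big).$$

*(iii) For $d=k=1$ and environments whose menus have at most $M$ options, where $M\ge3$,*
$$\Omega(\varepsilon^{-1/2})\le B^*\le O\big(\sqrt{M/\varepsilon}\,\log(1/\varepsilon)+\log T\big).$$

*Proof.* The upper bounds follow from Theorems 2 and 3 after dividing $\varepsilon$ by a constant. In (ii), use the pruned table if $k\le\Gamma^2$ and the anchor table otherwise.

The lower bounds in (i) and (iii) follow from Theorem 4(a) and (c). For (ii), put $x=(B^*)^{-1/d}$. Theorem 4(b) forces either $x=O(\varepsilon\sqrt k)$, or both $x^2=O(\varepsilon)$ and $x=O(\varepsilon T)$. In either case $x=O(\varepsilon(\Gamma+\sqrt k))$. ∎

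## VI. Performance Evaluation on an Example

We evaluate TTOA analytically, using the frame length and mean price ratio of the simulations in [1]. Let $T=15$, $p=1/2$, $s=1$ and $R=1/4$.

In each slot, one task arrives with probability $1/4$. The cloud serves it with loss $0$ and emission $1$. The edge serves it with loss $1$ and emission $0$. Sending every task to the cloud on spot rights meets the budget, so $A^*=0$.

TTOA buys futures equal to the emission it chooses in the first slot. Its linear programs have integral vertices here, so rounding plays no role. The queue at the start of a frame, with the tie-breaking rule at $Q=2V$, determines one of two behaviors.

- **$Q\le2V$.** TTOA buys $q=1$ exactly when the first slot has a task. If it does not buy, each later task costs one unit of loss or money. Expected loss plus payment per slot is $\frac1{15}(\frac14\cdot7.5+\frac34\cdot3.5)=\frac3{10}$.
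- **$Q\ge2V$.** TTOA buys nothing and keeps every task at the edge. The expected loss is $1/4$.

The queue is therefore bounded, and the average payment is at most $1/4+o(1)$. Let $f$ be the expected fraction of frames of the first kind. The average loss is at least
$$\max\{f/20,\ (1-f)/4\}-o(1)\ \ge\ 1/24-o(1).$$
This holds for every $V$. Thus an accuracy bound of the form $O(1/V)+\text{const}\cdot A^*$, as stated in Theorem 4 of [1], fails on this instance. Algorithm 1 has long-run loss $O(\varepsilon)$ on it.

## VII. Conclusion

In i.i.d. environments, one virtual queue of logarithmic size suffices for near-optimal control on a single timescale. With a futures commitment, the worst-case memory is polynomial in $1/\varepsilon$. We determined its order and, up to logarithms, how far a window of raw data reduces it.

The lower bounds hold in any larger class of environments that contains ours. The upper bounds do not cover correlated traces, and we have not optimized the convergence time. Both questions remain open.

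## Appendix A: Proof of Theorem 1

Condition on the past, $p_i$, the first slot and $q_i$. The other $T-1$ slots still have their original law. In each slot, $a+\lambda s\cdot(e-q_i)^+\ge g_\omega(q_i)$, with equality for a minimizer of (1). Hence the conditional mean of $A_i+\lambda C_i$ is at least $F(q_i)$, with equality for such decisions.

Taking expectations proves the first two claims. Averaging over frames for a policy that meets the budget gives $D(\lambda)\le A^*$. ∎

## Appendix B: Proof of Theorem 2

Each $g_\omega$ is $L$-Lipschitz with values in $[0,2L]$, and $F$ is $2L$-Lipschitz. The grid has at most $(4/\varepsilon)^d$ points, so one cycle has enough slots for every construction.

By Hoeffding's inequality [12], an average of $S$ samples deviates by more than $L\varepsilon$ with probability at most $2e^{-S\varepsilon^2/2}$. Allowing for rounding, with probability at least $1-\varepsilon$,
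$$|v(q)-G(q)|\le3L\varepsilon\quad\text{at every estimated point.}\tag{4}$$

We use the following observation for all three tables. Suppose $G$ is replaced on the grid by values with error at most $\beta L\varepsilon$. Then a grid minimizer of the resulting objective has $\Delta\le(2\beta+2)L\varepsilon$.

**Pruned table: contents.** By the triangle inequality, relation (3) is a strict partial order. So every beaten pair is beaten by an unbeaten one. By induction, the stored pairs are exactly those that are unbeaten among the cells visited so far.

**Pruned table: accuracy.** Given $p$ and $\omega$, choose $j$ with $\|\lambda p-t_j\|_1\le L/r$. Since $r\le T$, the function
$$u(q)=(\lambda p-t_j)\cdot q+g_\omega(q)/T$$
is $(2L/r)$-Lipschitz. The estimated objective is $\hat F(q)=v(q)+t_j\cdot q+u(q)$. Let $q^\circ$ minimize it over the whole grid, and let $c$ be its cell.

Points in distinct cells $c,c'$ are at distance at most $2\|c-c'\|/n$. If $(c',j)$ beat $(c,j)$, we would get
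$$\hat F(q(c',j))\le b(c',j)+u(q^\circ)+4L\delta\|c-c'\|<b(c,j)+u(q^\circ)\le\hat F(q^\circ).$$
This is impossible, so $(c,j)$ is stored. Within a cell, $u$ varies by at most $2L\delta$. Hence $\hat F(q(c,j))\le\hat F(q^\circ)+2L\varepsilon$. Under (4), the purchase has $\Delta\le10L\varepsilon$.

**Pruned table: number of pairs.** Take two stored pairs $(c,j)$ and $(c',j')$ with points $q$ and $q'$. The first is not beaten by $(c',j)$, so
$$v(q)+t_j\cdot q\le v(q')+t_j\cdot q'+4L\delta\|c-c'\|.$$
Adding the symmetric inequality gives
$$(t_j-t_{j'})\cdot(q-q')\le8L\delta\|c-c'\|.$$
Now $\|n(q-q')-(c-c')\|\le1$ and $L\eta\le2d$. Therefore
$$(j-j')\cdot(c-c')\le16d\|c-c'\|+d\|j-j'\|.$$

Suppose $c-j=c'-j'$. Then $x=c-c'=j-j'$ satisfies $\|x\|^2\le x\cdot x\le17d\|x\|$. So each value of $c-j$ belongs to at most $(17d+1)^d$ stored pairs. There are at most $(2n)^d$ such values. Thus $O(n^d)$ pairs are stored after every cell, whatever the estimates are.

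**Pruned table: encoding.** Under (4), estimates in the same or adjacent cells differ by $O(r\varepsilon)$. Each such difference is a multiple of $\varepsilon$, so it takes $O(\log r)$ bits.

Store the first cell's corner estimate in full, and each later corner estimate as a difference from the previous one. List the pairs cell by cell. For each pair, store $j$, the position of its point in the cell, and the difference between its estimate and the corner's. The total is $O(n^d\log r+\log(1/\varepsilon))$ bits. If a difference is out of range, then (4) has failed. In that case, discard the table and let it supply $q=0$.

The active cell needs $r^d$ counters of $O(\log(1/\varepsilon))$ bits each. Since
$$\log_2(1/\varepsilon)\le2\log_2n\le4(n/r)\log_2r,$$
everything fits in $O(n^d\log r)$ bits. This proves (a).

**Anchor table.** There are at most $(1+1/\rho)^d$ anchors, each taking $O(\log(1/\varepsilon))$ bits. This gives the stated size.

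Since $HT\ge S$, the window slots are drawn after $\lambda$ is fixed. Each difference $g_\omega(q)-g_\omega(q')$ is bounded by $L\rho$ in absolute value. Its window average therefore errs by more than $L\varepsilon$ with probability at most
$$2e^{-k\varepsilon^2/(2\rho^2)}=2e^{-S\varepsilon^2/2}.$$
A union bound with (4) gives $\beta=4$ with probability at least $1-2\varepsilon$. This proves (b).

**Segment table.** Under (4) we have $\beta=10$, which gives the accuracy.

The slope of $g_\omega$ is $-\lambda s$ or $0$. It can increase only at the emission of an option, so it changes at most $2M+1$ times. Hence $G'$ has total variation at most $3ML$.

Let a segment start at $x$ and the next at $x'$. Put $\ell=x'-x$, and let $\tau$ be the variation of $G'$ on $(x,x')$. There $G$ is within $\ell\tau$ of its chord. If $\ell\tau\le L\varepsilon$, the chord shifted through $(x,v(x))$ would be within $7L\varepsilon$ of all estimates on $[x,x']$. This contradicts the start of a new segment, so $\ell\tau>L\varepsilon$.

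By Cauchy–Schwarz, $\sum\sqrt{\ell\tau}\le\sqrt{3ML}$. So there are at most $1+\sqrt{3M/\varepsilon}$ segments. Each is described by $O(1)$ integers of size $O(1/\varepsilon)$. If the count is exceeded, then (4) has failed and the table is discarded. This proves (c). ∎

## Appendix C: Proof of Theorem 3

We have $C_i-R\le Y_i\le C_i-R+2\varepsilon$ and $|Y_i|\le2d$.

**Budget.** In a frugal frame, $Y_i\le2\varepsilon-\eta\le0$. In any other frame, $Q_{i+1}\le V/\eta+2d$. So $Q_i\le Q_1$ always, and
$$\sum_{i\le K}(C_i-R)\le\sum_{i\le K}Y_i\le Q_{K+1}-Q_1\le0 .$$

**Accuracy.** Put $P_i=A_i+Q_iY_i/V$. Squaring the queue update gives
$$A_i+\frac{Q_{i+1}^2-Q_i^2}{2V}\le P_i+\frac{2d^2}V .\tag{5}$$
In the first cycle, $P_i\le1$. In a later frugal frame,
$$P_i\le1+(2\varepsilon-\eta)/\eta=2\varepsilon/\eta\le A^*+O(\varepsilon).$$

In any other frame, the multiplier was fixed fewer than $2H$ frames earlier. Thus $|\lambda-Q_i/V|\le4dH/V=4d\varepsilon$, and
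$$P_i\le A_i+\lambda(C_i-R)+O(\varepsilon).$$
Both $\lambda$ and the type of the frame are determined by the past. By Theorem 1, applied conditionally on the past, the mean of $P_i$ is at most $A^*+O(\varepsilon)$ plus the mean of $\Delta(q_i)$. Since $\Delta\le3L$, Theorem 2 shows that this last term contributes at most $28L\varepsilon$ to $\mathbb EP_i$.

Hence $\mathbb EP_i\le A^*+O(\varepsilon)$ for all $i>H$. Summing (5) gives
$$\frac1K\sum_{i\le K}\mathbb EA_i\le A^*+O(\varepsilon)+\frac HK+\frac{Q_1^2}{2VK}=A^*+O\Big(\varepsilon+\frac VK\Big).$$

**State.** The queue is a multiple of $\varepsilon/T$, or differs from $Q_1$ by such a multiple, and it is at most $Q_1$. The queue, two earlier copies of it, the running payment, the current purchase and a cycle clock take $O(\log(T/\varepsilon))$ bits. ∎

## Appendix D: Proof of Theorem 4

Throughout, $\lambda=1$ and every spot price is $1/d$. Write $\langle q\rangle$ for the mean of the coordinates of $q$. Every menu will contain $(1,\mathbf 0)$, so (A2) holds.

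### 1) From purchasing errors to the gap

Define the *balancing menu*
$$X_0=\{(1,\mathbf 0),\ (\tfrac34,\tfrac14\mathbf 1),\ (0,\mathbf 1)\}.$$
For this menu, $g_\omega(q)=1-\langle q\rangle$.

**Lemma 1.** *Suppose that the menu is $X_0$ with probability $1/2$, and that all other menus have emissions in $[0,\frac14]^d$. Suppose that all futures prices lie in $[\frac{1+1/T}{2d},\frac1d]$. Then $A^*=D(1)$.*

*Proof.* Raising a coordinate of $q$ above $1/4$ helps only in balancing slots. Their weight in $F$ is at most $(1+1/T)/2$. By the price bound, $F$ has a minimizer in $[0,\frac14]^d$.

Buy this minimizer and solve (1) in each slot. The last two options of $X_0$ are then tied. If $(\frac34,\frac14\mathbf 1)$ is always chosen, every payment is at most $1/4$. If $(0,\mathbf 1)$ is always chosen, the mean payment rises by $3/8$. So some randomized tie-breaking gives mean payment exactly $1/3$. By Theorem 1, this policy has loss $D(1)$, and no policy meeting the budget does better. ∎

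Now take finitely many such environments, indexed by a uniformly random $\sigma$. Suppose that $\mathbb E\Delta(q_i)\ge\delta_0$ in every frame, where the expectation includes $\sigma$.

By Theorem 1 and Lemma 1, for each $K$ some $\sigma$ satisfies
$$\frac1K\sum_{i\le K}\mathbb E_\sigma[A_i+C_i-R]\ge A^*_\sigma+\delta_0 .$$
One $\sigma$ does so for infinitely many $K$. Since the controller meets the budget there, its gap is at least $\delta_0$. It remains to bound $\mathbb E\Delta(q_i)$.

### 2) The hard environments

In this appendix, $n\ge1$, $J\ge2$ and $\alpha\in(0,1]$ are free parameters. Divide $[0,\frac14]^d$ into $N=n^d$ cells of side $w=1/(4n)$, with centers $z_c$. Put $h=w/(4J)$ and
$$y_{c,j}=z_c+\big((2j-1-J)h,0,\dots,0\big),\qquad \varphi_{c,j}(q)=(h-\|q-y_{c,j}\|)^+,\qquad 1\le j\le J.$$
The *well* $(c,j)$ is the set where $\varphi_{c,j}>0$. The wells are disjoint, and those of cell $c$ lie within $w/4$ of $z_c$.

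The environment is indexed by $\sigma\in\{1,\dots,J\}^N$. A *noisy copy* $\xi_c$ of $\sigma_c$ equals $j$ with probability
$$\pi_{c,j}=\frac{1-\alpha}J+\alpha\,\mathbf 1\{j=\sigma_c\}.$$

Let $f_0(q)=\frac78-\frac34\langle q\rangle$, $\kappa=\frac1{16d}$ and $\theta=\frac{1-1/T}4\ge\frac18$. There are three kinds of slot.

- A *balancing slot*, with probability $1/2$, has menu $X_0$.
- A *pointer slot*, with probability $1/4$, draws a uniform cell $c$ and sets $f=f_0+\kappa u_c$.
- A *data slot*, with probability $1/4$, draws independent noisy copies of all $\sigma_c$ and sets $f=f_0+\kappa(\psi-\sum_c\varphi_{c,\xi_c})$.

In the last two kinds, the menu consists of $(1,\mathbf 0)$ and all pairs $(f(y_{c,j}),y_{c,j})$.

The functions $u_c,\psi$ and the prices depend on the frame length. Let $p_0=\frac{7-1/T}{8d}$.

- **Short frames, $1/T\ge w$.** Let $u_c$ be the distance to cell $c$, and let $\psi=-\frac1N\sum_cu_c$. The price is always $p_0\mathbf 1$.
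- **Long frames, $1/T<w$.** Let $u_c=0$ and $\psi=\max_c\ell_c$, where $\ell_c(q)=(z_c\cdot q-\frac12z_c\cdot z_c)/d$. The price is $p_0\mathbf 1-\kappa\theta z_c/d$ for a uniform cell $c$.

All prices lie in $[\frac3{4d},\frac1d)$, so Lemma 1 applies.

The functions $u_c$, $\psi$ and $\sum_c\varphi_{c,\xi_c}$ are $1$-Lipschitz and bounded by $1$ in absolute value. Hence $f\in[0,1]$, and all its coordinate slopes lie in $[-1/d,0]$. It follows that $f(q)\le f(y)+\langle(y-q)^+\rangle$ for all $q,y$. Therefore
$$g_\omega\ge f\text{ everywhere, with equality at every }y_{c,j}.\tag{6}$$

Say that a frame *asks about* $c$ if its first slot is a pointer slot, and $c$ is the pointer's cell (short frames) or the price's cell (long frames). A frame asks with probability $1/4$. The cell is then uniform and independent of $\sigma$ and the past. The visible input $(p,\omega)$ is a fixed function $x_c$ of that cell.

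In such a frame, the choice of $p_0$ cancels all terms in $\langle q\rangle$ in (2). By (6),
$$F(q)\ge\text{const}+\kappa\Big(U_c(q)-\theta\sum_{c',j}\pi_{c',j}\varphi_{c',j}(q)\Big),\tag{7}$$
with equality at well centers. Here $U_c=u_c/T$ for short frames and $U_c=\theta(\psi-\ell_c)$ for long frames.

In both cases $U_c\ge0$, and $U_c=0$ on cell $c$. Put $\gamma=\max\{w,1/T\}$. On the wells of any other cell $c'$, we have $U_c\ge w\gamma/(32d)$. For short frames this holds because $u_c\ge w/4$ there. For long frames it holds because
$$\ell_{c'}(q)-\ell_c(q)=\frac{\|q-z_c\|_2^2-\|q-z_{c'}\|_2^2}{2d}\ge\frac{(3w/4)^2-(w/4)^2}{2d}=\frac{w^2}{4d}.$$

Use (7) to compare any $q$ with $y_{c,\sigma_c}$. If $q$ lies in a well of another cell, then $\Delta(q)\ge\kappa w\gamma/(32d)$. Any other $q$ outside the well $(c,\sigma_c)$ has $\Delta(q)\ge\kappa\theta\alpha h$. Thus
$$q\notin\text{well }(c,\sigma_c)\quad\Longrightarrow\quad\Delta(q)\ge\frac{\kappa w}{32d}\min\Big\{\gamma,\frac\alpha J\Big\}.\tag{8}$$

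### 3) Proof of (a)

Take $\alpha=1$, $J=64\lceil\Gamma\rceil$ and $n=\lfloor1/(K_0\varepsilon\Gamma)\rfloor$, where $K_0\ge4$ is a large constant. Since $\varepsilon\Gamma\le\sqrt\varepsilon$, we have $n\ge2$ for small $\varepsilon$. Also $w\ge K_0\varepsilon\Gamma/4$ and $\gamma\ge1/\Gamma$. So the right side of (8) is $\Omega(K_0\varepsilon)$.

Fix the random numbers used at the purchase. Each state defines a vector of guesses: its guess for $c$ is the well of cell $c$, if any, that contains the purchase on input $x_c$.

Suppose $B\le\frac N4\log_2J$. The probability that some state guesses at least half of $\sigma$ correctly is at most
$$2^B\,2^N J^{-N/2}\le2^{-N/2}\le\tfrac12 .$$
So, however the state depends on $\sigma$, the expected fraction of wrong guesses is at least $1/4$. By (8), $\mathbb E\Delta(q_i)=\Omega(K_0\varepsilon)$, which exceeds $\varepsilon$ for large $K_0$. An $\varepsilon$-optimal controller therefore has
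$$B>\tfrac N4\log_2J=\Omega((\varepsilon\Gamma)^{-d}\log\Gamma).$$

### 4) Guessing with a window

Now take $J=2$, and relabel the values $1,2$ of $\sigma_c$ as $-1,+1$. Define the guess $\hat\sigma_c$ to be $+1$ if, on input $x_c$, the first coordinate of the purchase exceeds that of $z_c$. Otherwise let $\hat\sigma_c=-1$.

**Lemma 2.** *Suppose that, given slot labels independent of $\sigma$, the earlier window slots reveal only $K_c$ independent noisy copies of each $\sigma_c$. Suppose that $\alpha\le1/8$ and $\alpha^2\mathbb EK_c\le1/64$ for all $c$. If the controller has dimension at most $m$ and $N\ge128m$, then the expected fraction of wrong guesses is at least $1/4$.*

*Proof.* Condition on the earlier window slots and the random numbers. The $\sigma_c$ remain independent. Call their conditional means $\beta_c$.

One noisy copy has relative entropy $\alpha\ln\frac{1+\alpha}{1-\alpha}\le3\alpha^2$ between the two values of $\sigma_c$. Given $K_c$, the mean of $|\beta_c|$ is the total variation distance between the two laws of the copies. By Pinsker's inequality [12] and concavity,
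$$\mathbb E|\beta_c|\le\sqrt{3\alpha^2\,\mathbb EK_c/2}<1/6 .$$

As the state varies, the vector $\hat\sigma$ takes at most $(eN/m)^m$ values, by Sauer's lemma [13]. For each such vector, $\sum_c(\sigma_c-\beta_c)\hat\sigma_c$ is centered and sub-Gaussian with variance proxy $N$. The expected maximum of $W$ such variables is at most $\sqrt{2N\ln W}$ [12]. Hence, even for the best state,
$$\frac1N\,\mathbb E\sum_c\sigma_c\hat\sigma_c\le\frac16+\sqrt{\frac{2m}N\ln\frac{eN}m}\le\frac12 .$$
This is equivalent to the claim. ∎

### 5) Proof of (b)

Take $n=\lceil(128m)^{1/d}\rceil$ and $\alpha=1/(8\sqrt k)$. Lemma 2 applies, with the slot kinds and pointer cells as labels and $K_c\le k$. A wrong guess means that the purchase misses the well $(c,\sigma_c)$. By (8),
$$\mathbb E\Delta(q_i)=\Omega\big(w\min\{\gamma,k^{-1/2}\}\big).$$
Since $w=\Theta(m^{-1/d})$ and $\gamma\ge(w+1/T)/2$, this proves (b).

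### 6) Proof of (c)

Let $d=1$, $J=2$, $n=128m$ and $\alpha=\frac18\min\{1,\sqrt{n/k}\}$. Number the cells $1,\dots,n$ from left to right. Every slot has the menu
$$\{(1,0),\ (\tfrac34,\tfrac14),\ (0,e_0)\}.$$
With probability $1/2$, the cloud's emission $e_0$ is $1$, which gives $X_0$. Otherwise $e_0=y_{c,\xi_c}$ for a uniform cell $c$ and a fresh noisy copy $\xi_c$. In both cases, $g_\omega(q)=(e_0-q)^+$.

The futures price is uniform on the values
$$p^{(c)}=\frac1T+\Big(1-\frac1T\Big)\Big(\frac12+\frac{n-c+1/2}{2n}\Big),\qquad 1\le c\le n.$$
These lie strictly between $(1+1/T)/2$ and $1$, so Lemma 1 applies.

Let $x_c$ be the input with price $p^{(c)}$ and first menu $X_0$. A frame has such an input with probability $1/2$, with $c$ uniform. On this input, $F$ is convex. Between $y_{c,1}$ and $y_{c,2}$, its slope is
$$p^{(c)}-\frac1T-\Big(1-\frac1T\Big)\Pr(e_0>q)=-\sigma_c\Big(1-\frac1T\Big)\frac{\alpha}{4n}.$$
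So a purchase on the wrong side of $z_c$ has $\Delta\ge\frac\alpha{8n}\cdot\frac w8=\frac{\alpha}{256n^2}$.

Label each slot by whether it is balancing and, if it is not, by its cell. Then $\mathbb EK_c\le k/n$, so Lemma 2 applies. We obtain
$$\mathbb E\Delta(q_i)=\Omega(\alpha/n^2)=\Omega\big(m^{-3/2}(m+k)^{-1/2}\big).\qquad∎$$
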